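# Finite-Length Shift of a Single Low-Density Parity-Check Code

Claude

*Autonomous unpublished manuscript*

**Abstract.** Draw one code $G$ of blocklength $n$ from the standard $(l,k)$-regular ensemble, $3\le l<k$, and decode it iteratively over the binary erasure channel. Let $\epsilon^*(G)$ be the erasure probability at which its block erasure probability equals $1/2$, and define $\epsilon^*(n)$ in the same way from the ensemble average. We prove that, in probability,

$$\epsilon^*(G)=\epsilon^*(n)+\frac1n\sum_{j}c_j\,(X_j-\lambda_j)+o(n^{-1}).$$

Here $X_j$ counts the cycles of length $2j$ in the Tanner graph, $\lambda_j$ is its limiting mean, and the sum is cut off at a slowly growing index. The coefficients $c_j$ are explicit, and they are positive for all $j\ge2$. Short cycles therefore improve the waterfall. Expurgating the cycles of length $4$, or of any fixed larger length, lowers the finite-length threshold.

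## 1 Introduction

Finite-length analysis of iterative decoding deals mostly with ensemble averages, whereas a communication system uses one code. For low-density parity-check (LDPC) ensembles on the erasure channel BEC$(\epsilon)$, the average waterfall is described by the scaling theory of Amraoui, Montanari, Richardson and Urbanke [1, 2]. They define a finite-length threshold $\epsilon^*(n)$ by setting the average block erasure probability to $1/2$, and argue that

$$\epsilon^*(n)=\epsilon^*-\epsilon_1^*\,n^{-2/3}+\Theta(n^{-1}).\tag{1}$$

The same definition makes sense for a single Tanner graph. Which terms of (1) are shared by the codes of the ensemble? Which feature of a graph puts it above or below the average? We answer both questions for regular ensembles.

**Codes differ only at the last term.** The waterfall has width $n^{-1/2}$, and general concentration inequalities allow the threshold of a code to fluctuate on this scale. We show that it fluctuates on the scale $1/n$. Any expansion of $\epsilon^*(n)$ that stops short of this order is thus valid for almost every code, while the $1/n$ term is random. For the $(3,6)$ ensemble, the limit law of $n(\epsilon^*(G)-\epsilon^*(n))$ has a standard deviation of $0.084$ erased bits.

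**Short cycles account for the difference.** The failures in the waterfall involve a positive fraction of the bits. Nevertheless, to leading order, their probability depends on the graph only through its numbers of short cycles. Each cycle translates the waterfall by a fixed multiple of $1/n$.

**Girth has a price.** Short cycles are usually removed in order to lower the error floor. In the waterfall, every cycle of fixed length at least $4$ helps the decoder. Requiring girth larger than a fixed number $2r$ lowers the threshold by an amount that grows like $r^2/n$. The loss is small, but its sign is the same for all regular ensembles.

The scaling law for the average was proved in [2]. The shift in (1) was proved for Poisson ensembles by Dembo and Montanari [3]. We use the former and neither use nor prove the latter. The concentration theorem for individual codes [4] concerns a fixed number of iterations and does not reach inside the waterfall. For bootstrap percolation on random regular graphs, Bartha and Pete [5, Remark 3.4] point out the obstacle to a martingale argument: one bit has influence $n^{-1/2}$, just too large to give any concentration. We show that exchanging two typical edges has a much smaller effect.

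The closest calculation is that of Mori, Tanaka, Kasai and Sakaniwa [6]. They obtain the $1/n$ correction to the average bit erasure probability at a fixed number of iterations from neighborhoods with one cycle, and our evaluation of $c_j$ is of the same kind. Rizzo [7] gives a non-rigorous loop expansion for bootstrap percolation. Limits built from Poisson cycle counts are familiar from small subgraph conditioning [8], although we do not use that method. Bounding a variance over graphs by squared influences follows an idea of [9].

## 2 Heuristic arguments

This section is motivation only. The proofs are in the appendices.

Cut two edges of $G$ and reconnect them crosswise. Each of the four open sockets matters with probability of order $n^{-1/2}$. In a regular graph, however, the two reconnections feed each socket with messages of almost the same law. The difference between two sockets is a sum of differences between their $N$ descendants at some depth. At threshold each descendant has weight $1/N$, and the signs are random. The difference therefore contracts by roughly $N^{-1/2}$, although density evolution itself is marginal.

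The cancellation fails when the exchange creates or destroys a short cycle, which has probability of order $1/n$. The mean square effect of one exchange is thus $n^{-1}\cdot n^{-1}$. Summing over the edges gives a variance of order $1/n$ for the block erasure probability. The waterfall has slope $\sqrt n$, so the threshold fluctuates by $1/n$.

The sign comes from concavity. A cycle correlates two messages that enter the same node. At a variable node this makes an erasure more likely, and at a check node it makes an erasure less likely. For a long cycle, the net effect is proportional to the second derivative of the density evolution map. At threshold this map touches the diagonal from below, so the net effect is favorable.

## 3 Results

Fix $3\le l<k$. The graph $G$ has $n$ variable nodes of degree $l$ and $nl/k$ check nodes of degree $k$, and their sockets are matched uniformly at random. Write $\bar t=1-t$, $D=(l-1)(k-1)$ and $\mu=1/D$.

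The threshold $\epsilon^*$ is the minimum of $\xi/(1-\bar\xi^{k-1})^{l-1}$ on $(0,1]$. The logarithmic derivative of this function is $\xi^{-1}(1-D/\sum_{i=0}^{k-2}\bar\xi^{-i})$. Hence the minimum is unique and non-degenerate, and is attained at the solution $x$ of

$$\sum_{i=0}^{k-2}\bar x^{-i}=D.\tag{2}$$

Put $y=1-\bar x^{k-1}$, $u=\epsilon^*y^{l-2}$ and $s=\bar x^{k-2}$. Then

$$x=uy,\qquad \bar y=s\bar x,\qquad us=\mu,\qquad 1-s=(1-\mu)y,\qquad 1-u=(1-\mu)\bar x.\tag{3}$$

The critical residual graph has about $xyn$ variables. Fix $\gamma\in(0,xy)$. Let $\mathrm P_{\rm B}(G,\epsilon)$ be the probability that at least $\gamma n$ bits remain erased when decoding stops, and let $\mathrm P_{\rm B}(n,\epsilon)$ be its average. The thresholds $\epsilon^*(G)$ and $\epsilon^*(n)$ are the points where these equal $1/2$. By [2], there is an $\alpha>0$ such that, for each $z$,

$$\mathrm P_{\rm B}(n,\epsilon^*-z/\sqrt n)\to Q(z/\alpha),\tag{4}$$

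where $Q$ is the Gaussian tail function. Let $\varphi$ be the density of $N(0,\alpha^2)$.

Let $X_j$ be the number of cycles of length $2j$, a double edge being a cycle of length $2$. By the usual moment computation [12], the $X_j$ converge jointly, with all moments, to independent Poisson variables $Z_j$ with means $\lambda_j=D^j/(2j)$. Define

$$c_j=j\mu^j(aj-b),\qquad a=\frac{(1-\mu)\,[(l-1)(k-2)x-(l-2)\bar x]}{l\,y^{l-1}},\qquad b=\frac{\bar x\,[(l-2)/y+1-\mu]}{l\,y^{l-1}},$$

and set $\Xi_J=\sum_{j\le J}c_j(X_j-\lambda_j)$.

**Theorem 1** [Waterfall of a Single Code]. *Let $\epsilon_n=\epsilon^*-z_n/\sqrt n$ with $z_n\to z$. Then*

$$\lim_{J\to\infty}\limsup_{n\to\infty}\ \mathbb E\Big[\Big(\sqrt n\,\big(\mathrm P_{\rm B}(G,\epsilon_n)-\mathrm P_{\rm B}(n,\epsilon_n)\big)+\varphi(z)\,\Xi_J\Big)^2\Big]=0.$$

**Theorem 2** [Shift of a Single Code]. *For every $\delta>0$,*

$$\lim_{J\to\infty}\limsup_{n\to\infty}\ \mathbb P\big\{|n(\epsilon^*(G)-\epsilon^*(n))-\Xi_J|>\delta\big\}=0.$$

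*In particular, $n(\epsilon^*(G)-\epsilon^*(n))$ converges in law to $\Xi=\sum_j c_j(Z_j-\lambda_j)$, which has variance $\frac12\sum_j j\mu^j(aj-b)^2$.*

**Theorem 3** [Cost of Girth]. *We have $2a>b>0$, so that $c_j>0$ for all $j\ge2$. Fix a finite set $\mathcal J$ of positive integers, and condition the ensemble on $X_j=0$ for all $j\in\mathcal J$. The finite-length threshold of the resulting ensemble is*

$$\epsilon^*(n)-\frac1{2n}\sum_{j\in\mathcal J}(aj-b)+o(n^{-1}).$$

Theorems 2 and 3 also hold for the ordinary block erasure probability. Indeed, if $\gamma$ is small enough, the union bound shows that $G$ has a nonempty stopping set of size below $\gamma n$ with probability $O(1/n)$; see [13]. Such graphs move the thresholds of the averages by $O(n^{-3/2})$.

| $l$ | $k$ | $\epsilon^*$ | $a$ | $b$ | $c_2$ | $c_3$ | $\sqrt{\operatorname{Var}\Xi}$ |
|---|---|---|---|---|---|---|---|
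| 3 | 4 | 0.6474 | 0.4921 | 0.5575 | 0.0237 | 0.0128 | 0.127 |
| 3 | 5 | 0.5176 | 0.5966 | 0.7529 | 0.0138 | 0.0061 | 0.097 |
| 3 | 6 | 0.4294 | 0.6651 | 0.8871 | 0.0089 | 0.0033 | 0.084 |
| 4 | 6 | 0.5061 | 1.0033 | 0.7021 | 0.0116 | 0.0021 | 0.116 |

*Table 1: Cycle coefficients for some regular ensembles.*

For example, take the $(3,6)$ ensemble without double edges. Requiring girth at least $8$ lowers its threshold by about $0.78/n$, and requiring girth at least $12$ lowers it by about $2.88/n$. We make no claim about irregular ensembles, or about a girth that grows with $n$.

## Appendix A. Graphs with unmatched sockets

From now on the erasure probability is $\epsilon_n$, as in Theorem 1. The erasure pattern is $U$, and $\mathbb P_U$ and $\mathbb E_U$ refer to $U$ alone. The norm $\|\cdot\|_2$ is the $L^2$ norm over the graph. An event is *negligible* if it has probability $O(n^{-6})$.

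A *piece* $H$ has $n'\le n$ variables of degree $l$ and at most $nl/k$ checks of degree $k$. A labelled set $P$ of sockets, the *ports*, is left unmatched. The other variable sockets are matched to the other check sockets. The *shape* $\tau$ records the numbers of nodes and the port labels on each side, and its *size* is $|\tau|=n-n'+|P|$. All sizes below are $O(n^{1/100})$.

A *random piece* is uniform given its shape. Its law is invariant under permutations of the port labels on either side. Cutting uniformly chosen edges of a random piece, or joining prescribed ports, gives a random piece. Put $w_p=x$ for a variable port and $w_p=y$ for a check port.

Given $U$, a *configuration* is a set of sockets that contains

- both ends of each edge or neither;
- all sockets or none at an erased variable, and none at an unerased variable;
- any number of sockets other than one at each check.

Its *boundary* is its intersection with $P$. It is *large* if it contains at least $\gamma n$ variables. When $P=\emptyset$, the configurations are the erased stopping sets. Unions of configurations are configurations, so there is a largest one with boundary inside $\sigma\subset P$. We call it $\operatorname{core}(\sigma)$.

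**Lemma 1** [Size of the Core]. *Let $H$ be a random piece.*

*(i) Given any positions of the ports, the following holds outside an event of probability $O(e^{-n^{1/10}})$. Every $\operatorname{core}(\sigma)$ either has fewer than $\gamma n/2$ variables, or has $xyn+O(n^{4/5})$ variables and $\frac{nl}{k}\binom kj x^j\bar x^{k-j}+O(n^{4/5})$ checks of each degree $j\ge2$.*

*(ii) Fix a set $P'$ of at least $n^{1/200}$ ports on one side. Outside a negligible event, if $\operatorname{core}(P)$ is large, then it contains a fraction $w_p+O(|P'|^{-1/3})$ of $P'$, where $p\in P'$.*

*Proof.* Fix $\sigma$ and kill the ports outside it. A live socket is *doomed* if it is the only live socket of a check, or if its variable is unerased or has a dead socket. Repeatedly kill the first doomed socket and, unless it is a port, expose and kill its partner. The survivors form $\operatorname{core}(\sigma)$.

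In the manner of Janson and Luczak [10], give the non-port sockets independent uniform clocks in $[0,1]$. Take as partner the live non-port socket of the opposite side with the largest clock. Let $\xi$ and $\eta$ be the clocks of the last check socket and the last variable socket taken as partners, both initially $1$. Given the past, the live clocks on the two sides are independent and uniform on $[0,\xi]$ and $[0,\eta]$. The rule therefore generates a uniform matching.

Suppose that $M$ non-port sockets are live on each side. The next exposure multiplies $\xi\eta$ by the maximum of $M$ uniform variables and lowers $M$ by one. The successive values of $\xi\eta$ are thus distributed as the decreasing order statistics of a uniform sample.

At the end, a variable without ports survives exactly when it is erased and all its clocks are below $\eta$. A check without ports keeps its sockets with clocks below $\xi$ if there are at least two, and otherwise keeps none. Apply the Dvoretzky–Kiefer–Wolfowitz inequality to these counts. Outside an event of probability $O(e^{-cn^{1/5}})$, each of

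$$\xi\eta,\qquad \epsilon^*\eta^l,\qquad \xi(1-\bar\xi^{k-1})$$

is within $O(n^{-2/5})$ of the final value of $M/(nl)$. Likewise, the node counts are within $O(n^{3/5})$ of their binomial values.

If $\gamma n/2$ variables survive, then $\xi$ and $\eta$ are bounded below, and $\xi/(1-\bar\xi^{k-1})^{l-1}=\epsilon^*+O(n^{-2/5})$. The minimum is non-degenerate, so $(\xi,\eta)=(x,y)+O(n^{-1/5})$. A union bound over $\sigma$ proves (i).

Outside a negligible event, at most $12$ ports share a node with another port. Any other variable port survives exactly when its variable is erased and the other $l-1$ clocks are below $\eta$. Any other check port survives exactly when one of the other $k-1$ clocks is below $\xi$. The same inequality, applied to $P'$, gives (ii). ∎

Let $\mathcal R=\mathcal R(H,U)$ be the family of boundaries of large configurations. Put $o_p=1$ if $p\in\operatorname{core}(P)$, and $o_p=0$ otherwise. A port $p$ is *inert* if $o_p=0$, or if $\mathcal R$ is invariant under adding and removing $p$. The other ports are *sensitive*.

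**Lemma 2** [Few Ports Matter]. *There is a constant $b_0$ such that, outside a negligible event, a random piece has at most $b_0$ sensitive ports.*

*Proof.* If $\mathcal C=\operatorname{core}(P)$ is not large, then $\mathcal R$ is empty and all ports are inert. Otherwise, condition on the port positions, on $U$ and on the peeling that produced $\mathcal C$. Assume that $\mathcal C$ has the degree profile of Lemma 1. Its edges form a uniform matching, which we expose in two stages while building a set $B$ of ports. Initially $B$ consists of the ports that share a node with another port.

*First stage.* For each port $p$ of $\mathcal C$ in turn, unless it is already in $B$, mark $p$ and apply the following rules. When a socket is marked, visit its node. If this is a variable or a check of degree two in $\mathcal C$, mark all its sockets in $\mathcal C$. Expose and mark the partner of each marked non-port socket. The marked sockets form the *cluster* of $p$, and the visited nodes form its *zone*.

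An *accident* occurs if the zone exceeds $n^{1/10}$ nodes, or if a new edge reaches a node that hosts a port or was visited before. We then stop this exploration. We add $p$ to $B$, together with the port whose node or zone was hit, if there is one. Each accident adds at most two ports.

By Lemma 1 and (3), the partner of a variable socket lies at a check of degree two with probability $1/(l-1)+O(n^{-1/5})$. Such a check leads to a variable with $l-1$ further sockets. Up to an error probability $O(n^{-1/10})$, the number of pending variable sockets therefore follows a centered random walk with steps $l-2$ and $-1$. This walk stays positive for order $n^{1/10}$ steps with probability $O(n^{-1/20})$. Hitting a forbidden node is less likely still. Each port thus has conditional accident probability $O(n^{-1/20})$. There are $O(n^{1/100})$ ports, so the occurrence of $150$ accidents is negligible.

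*Second stage.* In one *round*, for every $\sigma\subset B$, start from $\mathcal C$, kill the ports in $\sigma$, and peel for at most $C_1n^{4/5}$ steps. The constant $C_1$ is chosen by Lemma 1 so that peeling finishes whenever $\operatorname{core}(P\setminus\sigma)$ is large. If a new edge meets the zone of a port $q\notin B$, add $q$ to $B$ and start a new round. Stop after a round in which this does not happen.

Throughout, the only exposed edges that meet the zone of a port outside $B$ belong to its own cluster. Peeling can therefore enter such a zone only through a new edge. A round adds a port with conditional probability $O(2^{|B|}n^{4/5+1/10+1/100-1})$, so the need for $70$ rounds is negligible. Hence $|B|$ is bounded outside a negligible event.

Now take $\beta\in\mathcal R$ and put $\sigma=B\setminus\beta$. Then $\operatorname{core}(P\setminus\sigma)$ is large and meets $B$ in $\beta\cap B$. It agrees with $\mathcal C$ on the zones of the ports outside $B$. These zones are disjoint and contain no other ports. Each check of degree at least three in them has only one marked socket. We may therefore delete any collection of their clusters and still have a configuration, which is large by Lemma 1. Thus every port outside $B$ is inert. ∎

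Let $\mathrm{Piv}$ be the event that $\operatorname{core}(P)$ is large and $\operatorname{core}(\emptyset)$ is not.

**Lemma 3** [Influence of the Ports]. *For a random piece, $\|\mathbb P_U(\mathrm{Piv})\|_2=O(|P|\,n^{-1/2})$.*

*Proof.* Fix $\sigma$ and $p\notin\sigma$. Let $I(H)$ be the $\mathbb P_U$-probability that $W=\operatorname{core}(\sigma\cup\{p\})$ is large while $\operatorname{core}(\sigma)$ is not. By telescoping, it suffices to prove that $\|I\|_2=O(n^{-1/2})$.

Suppose first that $p$ lies at a variable $v$, and condition on the positions of the other ports. Choose a uniform edge $e$, with check socket $t$. Form $H'$ by joining $t$ to the socket of $p$ and moving the label $p$ to the variable socket of $e$. Call the new edge $e'$. The map $(H,e)\mapsto(H',e')$ is an involution, so it preserves the law.

Consider the event defining $I(H)$, on which $p\in W$. Suppose that $t\notin W$ but that the check of $t$ meets $W$. By Lemma 1, a positive fraction of the edges have this property. Then $W\cup\{t\}$ is a large configuration of $H'$ with boundary in $\sigma$. If $v$ is made unerased, every configuration of $H'$ with boundary in $\sigma$ is also a configuration of $H$ with boundary in $\sigma$, and is not large. So $v$ is pivotal for the increasing event that $\operatorname{core}(\sigma)$ is large in $H'$.

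Write $\mathrm{Inf}_v(H')$ for the probability that $v$ is pivotal for this event. Apart from the exceptional event of Lemma 1(i), we have shown that $I(H)\le C\,\mathbb E_e\,\mathrm{Inf}_v(H')$. Bessel's inequality gives $\sum_v\mathrm{Inf}_v(H')^2\le1/(\epsilon_n\bar\epsilon_n)$. Since $v$ is the variable end of a uniform edge of $H'$, we get $\mathbb E I^2=O(1/n)$.

Now let $p$ lie at a check. On the event defining $I(H)$, the set $W$ contains exactly one other socket $t$ of this check, and $t$ is not a port. Otherwise we could delete $p$, or both $p$ and $t$, from $W$. Cut the edge at $t$, creating a variable port $p'$. In the new piece, $\operatorname{core}(\sigma\cup\{p'\})$ contains $W\setminus\{p,t\}$, while $\operatorname{core}(\sigma)$ is not large. Given the positions of its other ports, the new piece is uniform. Apply the first case and sum over the at most $k-1$ choices of $t$. ∎

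## Appendix B. Gadgets

We next describe what may be attached to the ports. A *gadget* is a family $\mathcal F$ of subsets of $P$ that contains $\emptyset$. It lists the boundaries that the attached object allows. Gadgets on disjoint sets of ports are combined by taking unions of their members.

A *signed gadget* $g$ is a linear combination of gadgets. Its *mass* is the sum of its coefficients, and $\|g\|$ is the sum of their absolute values. A random gadget is identified with its law. Put

$$\phi(H,U,g)=\sum_{\mathcal F}g(\mathcal F)\,\mathbf 1\{\mathcal R\cap\mathcal F\ne\emptyset\},\qquad F(H,g)=\mathbb E_U\,\phi(H,U,g).$$

If $g$ has mass zero, then $\phi$ vanishes outside $\mathrm{Piv}$. Lemma 3 gives

$$\|F(H,g)\|_2=O(\|g\|\,|P|\,n^{-1/2})\qquad\text{when } g \text{ has mass zero}.\tag{5}$$

The *wire* $\{\emptyset,\{p,q\}\}$ restores a cut edge. A *stub* at $p$ is a random gadget that is either *free*, $\{\emptyset,\{p\}\}$, or *shut*, $\{\emptyset\}$. It is free with probability $y$ at a variable port and $x$ at a check port. Ports that a gadget does not mention carry independent stubs.

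To *insert a bit* $o$ at $p$ is to replace $\mathcal F$ by

$$\{\beta\setminus\{p\}:\ \beta\in\mathcal F,\ \text{and } p\notin\beta\text{ if } o=0\}.$$

If $p$ is inert, we can compute $\phi$ by deleting $p$ from the members of $\mathcal R$ and inserting $o_p$. To *probe* $p$ is to insert an independent bit of mean $w_p$.

Let $\Pi_p$ probe $p$ and then put a stub there. These operators are commuting projections of norm one. They give a Hoeffding decomposition

$$g=\sum_{S\subset P}g_S,\qquad g_S=\prod_{p\in S}(1-\Pi_p)\prod_{p\notin S}\Pi_p\;g,\qquad\|g_S\|\le2^{|S|}\|g\|.$$

If $g=g_S$, we say that $g$ is *centered on $S$* and has *order* $|S|$. Suppose that independent bits with means $\omega_p$ are inserted in such a $g$ at the ports of $S'\subset S$. Then $\phi$ is affine in each $\omega_p$ and vanishes at $\omega_p=w_p$. Hence

$$\phi=\phi_0\prod_{p\in S'}(\omega_p-w_p),\qquad|\phi_0|\le2^{|S'|}\|g\|,\tag{6}$$

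where $\phi_0$ does not depend on the $\omega_p$.

**Excision.** Let $\Lambda$ be either a prescribed set of nodes or the first $R$ layers of nodes around some chosen ports. Layer one consists of the nodes that host these ports. Condition on $\Lambda$ and on the edges and ports that it contains. The rest of $H$ is then a random piece $H^-$, whose new ports are the partners of the sockets leaving $\Lambda$.

Gluing $\Lambda$, with its random erasures, to $g$ gives a signed gadget $\hat g$ for $H^-$. It has the same mass as $g$ and no larger norm. Moreover,

$$F(H,g)=F(H^-,\hat g)\tag{7}$$

up to an error smaller in $L^2$ than every power of $n$. Indeed, a large configuration of $H$ has more than $\gamma n/2$ variables in $H^-$. By Lemma 1(i), the core of $H^-$ with the same boundary is then large. We omit this error below.

Expose the layers breadth first. A *collision* occurs when a chosen port shares its node with another port. It also occurs when an edge leads to a node of $\Lambda$ that was already reached or that hosts a port.

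If a port $p$ is involved in no collision, its first $2h$ layers form a tree with $D^h$ outgoing sockets. The resulting new ports, its *leaves*, lie on the same side as $p$. Inserting bits at all the leaves amounts to inserting at $p$ the message that the decoder computes on this tree, with $1$ standing for an erasure.

**Lemma 4** [Gadgets of High Order]. *There is an $m_0$ with the following property. For each fixed $m\ge m_0$, if $|\tau|=O(\log^2n)$ and $g$ is centered of order $m$ with $\|g\|\le1$, then $\|F(H,g)\|_2=O(n^{-2})$.*

*Proof.* Let $g$ be centered on $S$, and put $K=\lceil n^{1/200}\rceil$. Take $h$ maximal with $N=D^h\le K^{1/6}$, and excise $2h$ layers around $S$. The occurrence of seven collisions is negligible. We may therefore assume that at least $m-12$ ports of $S$ have full trees.

For each of these ports $p$, cut $K$ further uniform edges and restore them by wires. The *group* of $p$ consists of its $N$ leaves and the $2K$ ends of these wires. Its *pool* consists of the $N+K$ ports of the group that lie on the side of $p$. Call the resulting random piece $H^+$ and the resulting signed gadget $g^+$.

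Let $U$ and $U'$ be independent erasure patterns. We must bound

$$\mathbb E\big[\phi(H^+,U,g^+)\,\phi(H^+,U',g^+)\big].$$

This is unchanged if an independent uniform permutation of each pool is applied to $g^+$. Fix $(H^+,U,U')$ such that Lemma 2, and Lemma 1(ii) for every pool, hold for both patterns. We may assume that both cores are large, since otherwise the product is zero.

There is a set $S'$ of at least $m-12-2b_0$ ports whose groups are entirely inert for both patterns. Fix the permutations of the other pools. For $p\in S'$, the wires of its group impose no constraint, and its tree inserts a bit at $p$. Let $\omega_p$ and $\omega'_p$ be the means of this bit for the two patterns, averaged over the erasures in the tree. By (6) and independence, the average over the remaining permutations is a bounded factor times

$$\prod_{p\in S'}\mathbb E\big[(\omega_p-w_p)(\omega_p'-w_p)\big].$$

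In each factor, the pairs of bits at the leaves are sampled without replacement from the pool. We make three changes:

- sample with replacement, at cost $O(N^2/K)$;
- correct both marginals to $w_p$, at cost $O(NK^{-1/3})$ by Lemma 1(ii);
- use erasure probability $\epsilon^*$ in the tree, at cost $O(Nn^{-1/2})$.

The factor is now the covariance of the root messages of two trees. The trees have independent erasures, and their leaf pairs are i.i.d. with marginals $w_p$.

Consider two layers. Let $f$ be the conditional mean of the output bit given the $D$ input bits, so that $\mathbb Ef=w_p$. The output also depends on the erasures. Thus $\operatorname{Var}f=\vartheta\,w_p\bar w_p$ with $\vartheta<1$. If the input pairs have correlation $\varrho$, the orthonormal Walsh expansion gives the output covariance $\sum_{T\ne\emptyset}\hat f(T)^2\varrho^{|T|}$. The output correlation is therefore at most $\vartheta|\varrho|$ in absolute value, and after $2h$ layers it is at most $\vartheta^h$.

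Each factor is thus $O(n^{-c})$, with $c>0$ independent of $m$. Choose $m_0$ with $c(m_0-12-2b_0)\ge4$. ∎

## Appendix C. Exchanging two ports

A basic calculation concerns a path whose side inputs are independent messages at the fixed point, with erasure probability $\epsilon^*$. A variable on the path is *open* if it and its $l-2$ side inputs are erased, which has probability $u$. A check is *open* if none of its $k-2$ side inputs is erased, which has probability $s$. The other nodes are *blocked*.

An open node forces its two path edges to agree. A blocked variable excludes both edges, and a blocked check leaves both free. On a half-infinite path, (3) shows that the first blocked node is a check with probability $x$ if the path starts at a variable. The probability is $y$ if it starts at a check.

Consider a path with $2h$ nodes. Let $i$ and $i'$ be the positions of the first blocked node, counted from the two ends. For $i+i'\le2h$, their joint probabilities are those for two independent half-infinite paths. The remaining probability is at most $C_0h\mu^h$, with $C_0$ independent of $h$. Up to this error in total variation, the path acts as a probe at one end and an independent stub at the other.

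Fix $h$ so that $N=D^h>m_0$ and $4C_0h\mu^h\sqrt N\le1/16$. Let $\mathcal T_L$ be the event that there is no collision in the first $2hL$ layers around all the ports, with $\mathcal T_0$ the sure event. For a permutation $\pi$ of the ports, write

$$d(H;g,\pi)=F(H,g)-F(H,\pi g).$$

**Lemma 5** [Exchange of Ports]. *Let $H$ be a random piece of bounded size, let $\|g\|\le1$, and let $\pi$ exchange two ports on the same side. Then, for all $L\ge0$,*

$$\|\mathbf 1_{\mathcal T_L}\,d(H;g,\pi)\|_2\le C\,2^{-L}n^{-1}+O(n^{-2}),$$

*where $C$ does not depend on $L$.*

*Proof.* For $1\le m<m_0$, let $\Delta_m^L(\tau)$ be the supremum of the left side over a restricted class. In this class $g$ is centered on a set $S$ of size $m$, $\|g\|\le1$, and $\pi$ exchanges a port in $S$ with a port outside $S$ on the same side. An empty supremum is zero. For now, allow any $|\tau|\le\log^2n$.

*Expansion.* Let $L\ge1$ and $\pi=(p\,q)$. Excise $2h$ layers around $p$ and $q$. On $\mathcal T_L$, this gives leaves $p_1,\dots,p_N$ and $q_1,\dots,q_N$, and $H^-$ satisfies $\mathcal T_{L-1}$. Its shape $\tau^-$ has size at most $|\tau|+K_1$, for a constant $K_1$. The two trees are isomorphic, so

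$$d(H;g,\pi)=d(H^-;\hat g,\hat\pi),\qquad\hat\pi=\prod_{i=1}^N(p_i\,q_i).$$

Decompose $\hat g$. A component of order at least $m_0$ contributes $O(n^{-2})$ by Lemma 4. A component of order $m'<m_0$ can be carried to its image under $\hat\pi$ by at most $3m'$ exchanges of the restricted kind, because a spare leaf is always available. It therefore contributes $O(\Delta_{m'}^{L-1}(\tau^-))$.

*Contraction.* Suppose that $g$ is centered on $S$, with $p\in S$ and $q\notin S$. The components of $\hat g$ are centered on the sets $(S\setminus\{p\})\cup T$, where $T$ is a set of leaves. There are four cases.

If $T=\emptyset$, the component is invariant under $\hat\pi$ and contributes nothing. If $|T|\ge2$, its order exceeds $m$.

If $T=\{q_i\}$, all the leaves of $p$ are probed. This inserts at $p$ a bit of mean $w_p+O(n^{-1/2})$. Since $\Pi_pg=0$, the component has norm $O(n^{-1/2})$.

If $T=\{p_i\}$, probing the other leaves reduces the tree of $p$ to a path with $2h$ nodes. Replacing this path by a probe and a stub would give zero. The component $\hat g_i$ therefore has norm at most $4C_0h\mu^h+O(n^{-1/2})$. Its contribution is $d(H^-;\hat g_i,(p_i\,q_i))$. This changes sign when the labels $p_i$ and $q_i$ are exchanged in $H^-$, and is unchanged when $p_j$ and $q_j$ are exchanged for $j\ne i$. The law of $H^-$ and the event $\mathcal T_{L-1}$ are invariant under these exchanges. The $N$ contributions are thus orthogonal on $\mathcal T_{L-1}$.

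By the choice of $h$, for large $n$ we obtain

$$\Delta_m^L(\tau)\le\max_{\tau^-}\Big[\tfrac18\Delta_m^{L-1}(\tau^-)+C_2\sum_{m<m'<m_0}\Delta_{m'}^{L-1}(\tau^-)\Big]+O(n^{-2}),\tag{8}$$

where the maximum is over the two possible sides of $p$.

*Collisions.* The complement of $\mathcal T_1$ has probability $O(|P|^2/n)$. Excise $2h$ layers around all the ports, and apply (5) conditionally to $g-\pi g$. For any $g$ of norm at most one, this gives

$$\|\mathbf 1_{\mathcal T_1^c}\,d(H;g,\pi)\|_2=O(|P|^2/n).\tag{9}$$

*Iteration.* Choose $\zeta>1$ with $2C_2/(\zeta-1)\le1/4$, and put

$$M_L=\max_{m<m_0}\ \max_{|\tau|\le\log^2n+K_1}\zeta^m\,2^{-|\tau|/K_1}\,\Delta_m^L(\tau).$$

Shapes with $|\tau|>\log^2n$ contribute $O(n^{-2})$, because $\Delta_m^L\le2$. Thus (8) and (9) give

$$M_L\le\tfrac12M_{L-1}+O(n^{-2}),\qquad M_0\le M_1+O(n^{-1}).$$

Hence $M_0=O(n^{-1})$ and $M_L\le2^{-L}M_0+O(n^{-2})$.

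For a general $g$ and a piece of bounded size, the expansion step produces boundedly many components. This proves the lemma for $L\ge1$. The case $L=0$ follows from (9). ∎

Let $G'$ be obtained from $G$ by exchanging the variable ends of two uniformly chosen edges. The spectral gap of random transpositions [11] implies that, for every function $\Phi$,

$$\operatorname{Var}\Phi(G)\le nl\;\mathbb E\big[(\Phi(G)-\Phi(G'))^2\big].\tag{10}$$

Cutting the two edges gives a random piece with four ports. The graphs $G$ and $G'$ correspond to a pair of wires $g$ and its image $\pi g$. Lemma 5 with $L=0$ therefore yields

$$\operatorname{Var}\mathrm P_{\rm B}(G,\epsilon_n)=O(1/n).\tag{11}$$

## Appendix D. Response to a local change

Let $\delta_p$ be the free stub minus the shut stub at $p$. The components of order one of a signed gadget have the form $g_{\{p\}}=\kappa_p(g)\,\delta_p$. For a random gadget, $\kappa_p(g)$ is the probability that it allows $p$ when all other ports are probed, minus the probability that a stub at $p$ is free. Put $A=(l-1)u$ and

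$$\ell(g)=\sum_{\text{check ports}}\kappa_p(g)+A\sum_{\text{variable ports}}\kappa_p(g).$$

**Lemma 6** [Linear Response]. *Uniformly over shapes of bounded size and signed gadgets of mass zero and bounded norm,*

$$\Big\|\sqrt n\,F(H,g)-\frac{\varphi(z)}{l\,y^{l-1}}\,\ell(g)\Big\|_2\to0.$$

*Proof. Step 1: higher orders vanish.* Let $g$ be centered on $S$, with $|S|\ge2$. Cut $K=\lceil n^{1/200}\rceil$ uniform edges and restore them by wires, obtaining $H^+$ and $g^+$.

A permutation of the ports that preserves the sides is a product of $O(K)$ exchanges. To estimate one exchange, rejoin all the wires that it does not touch. This leaves a random piece of bounded size, to which Lemma 5 applies. At a cost $O(K/n)$ in $L^2$, we may therefore average $g^+$ over all these permutations. The roles in $g^+$ are now assigned to the ports at random.

Fix $(H^+,U)$ such that Lemma 2 holds and Lemma 1(ii) holds for the ports on each side. Outside $\mathrm{Piv}$ we have $\phi=0$. On $\mathrm{Piv}$, condition on the roles of the sensitive ports and on the ports wired to them. There are three cases.

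- No role in $S$ goes to a sensitive port. Then failure does not depend on the gadget on $S$, which has mass zero, so $\phi=0$.
- Exactly one does. This has probability $O(K^{-1})$. The other roles in $S$ are sampled without replacement from inert ports. By (6) and Lemma 1(ii), the conditional mean of $\phi$ is $O(K^{-1/3})$.
- At least two do. This has probability $O(K^{-2})$.

The average of $\phi$ is thus $O(K^{-4/3})\mathbf 1_{\mathrm{Piv}}$. By Lemma 3, $\|F(H,g)\|_2=O(K^{-1/3}n^{-1/2})$.

Write $I_p(H)=F(H,\delta_p)$. For every $g$ as in the lemma, we conclude that in $L^2$

$$F(H,g)=\sum_p\kappa_p(g)\,I_p(H)+o(n^{-1/2}).\tag{12}$$

Lemma 5 also gives $\|I_p-I_q\|_2=O(1/n)$ for ports on the same side.

*Step 2: the slope.* Let $f_H(\epsilon)$ be the value of $F$ with stubs on all ports, regarded as a function of the erasure probability. Then

$$f_H(\epsilon^*-z/\sqrt n)\to Q(z/\alpha)$$

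in probability, for each $z$. For $H=G$ this follows from (4) and (11). Deleting boundedly many nodes from $G$ gives a random piece with the same numbers of nodes as $H$. Two shapes with the same numbers of nodes differ by cutting edges. By (5) and (7), these operations change $f$ by $O(n^{-1/2})$ in $L^2$, which proves the general case.

Differentiating the product measure and using the Cauchy–Schwarz inequality gives $|f_H'|=O(\sqrt n)$ and $|f_H''|=O(n)$ near $\epsilon^*$, for every piece. The convergence therefore extends to derivatives:

$$n^{-1/2}f_H'(\epsilon^*-z/\sqrt n)\to\varphi(z).\tag{13}$$

This holds uniformly on compact sets of $z$, in probability and hence in $L^2$.

*Step 3: identifying $I_p$.* Let $p$ be a check port. We have $f_H'=\sum_v\mathrm{Inf}_v$, where $\mathrm{Inf}_v$ is the change in $f_H$ between forcing $v$ to be unerased and forcing it to be erased.

Excise a variable $v$ that hosts no port, creating $l$ check ports. On the resulting piece $H^-$, the quantity $\mathrm{Inf}_v$ is given by a gadget of mass zero. It has $\kappa_q=y^{l-1}$ at each new port and $\kappa_q=0$ elsewhere. The quantity $I_p(H)$ is given by a gadget of mass zero whose only nonzero coefficient is $\kappa_p=1$. By (12),

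$$\mathrm{Inf}_v=l\,y^{l-1}I_p(H)+o(n^{-1/2})$$

in $L^2$, on the event that $v$ hosts no port. Only boundedly many variables host ports. Averaging over $v$ and using (13), we get $\sqrt n\,I_p\to\varphi(z)/(ly^{l-1})$ in $L^2$.

If $p$ is a variable port, excise its variable. The event that this variable hosts another port contributes $O(1/n)$ to the norm, by (5). Otherwise $\delta_p$ becomes a gadget with $\kappa_q=\epsilon_ny^{l-2}$ at $l-1$ check ports. The limit is therefore multiplied by $A$. Substituting in (12) completes the proof. ∎

## Appendix E. Cycles and proofs of the theorems

Take a finite Tanner graph with dangling sockets and erasure probability $\epsilon^*$. View it as a random gadget, with its dangling variable sockets attached to check ports and its dangling check sockets attached to variable ports.

**Lemma 7** [Weight of a Cycle]. *If the graph is a forest, then $\ell=0$. If it has exactly one cycle, of length $2j$, then $\ell=-l\,y^{l-1}c_j$.*

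*Proof.* A tree with all but one of its sockets probed sends out a message with the fixed-point law. Thus $\ell=0$ for forests.

Trees hanging from a cycle likewise send it independent messages with the fixed-point law. In the outward direction, a change $\delta$ in the mean of a message entering a check changes each of the $k-1$ outputs by $s\delta$. At a variable, it changes each of the $l-1$ outputs by $u\delta$. Since $(k-1)sA=1$ and $(l-1)u=A$, hanging trees do not alter $\ell$. It remains to treat the bare cycle, whose nodes are open or blocked as in Appendix C.

Consider a dangling socket at a variable $v$. For it to be allowed, $v$ must be erased and its other $l-3$ probes must equal $1$. In addition, on the path formed by the other $2j-1$ nodes, either no node is blocked, or the first and last blocked nodes are both checks. Distinguishing whether these two nodes coincide, we find that this last event has probability

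$$\pi_V=s\mu^{j-1}+j\mu^{j-1}(1-s)+(1-s)^2\sum_{i=0}^{j-2}(i+1)\mu^i=y^2+\mu^{j-1}\bar y\,\big[j(1-\mu)y+1+\mu y\big].$$

Consider a dangling socket at a check. For it to be forbidden, the other $k-3$ probes must equal $0$. In addition, the path formed by the other nodes must have a blocked node, and its first and last blocked nodes must both be variables. This last event has probability

$$\pi_C=j\mu^{j-1}(1-u)+(1-u)^2\sum_{i=0}^{j-2}(i+1)\mu^i=\bar x^2+\mu^{j-1}\bar x\,\big[j(1-\mu)x-\mu\bar x\big].$$

Both simplifications use (3). Summing over the dangling sockets gives

$$\begin{aligned}\ell&=j(l-2)\,\epsilon^*y^{l-3}(\pi_V-y^2)-jA(k-2)\,\bar x^{k-3}(\pi_C-\bar x^2)\\&=j\mu^j\Big\{(l-2)\bar x\big[j(1-\mu)+y^{-1}+\mu\big]-(l-1)(k-2)\big[j(1-\mu)x-\mu\bar x\big]\Big\}.\end{aligned}$$

Since $(l-2)+(l-1)(k-2)=D-1$, this equals $-ly^{l-1}c_j$. ∎

*Proof of Theorem 1.* Fix $L$, put $R=2hL$, and let

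$$\Phi(G)=\sqrt n\,\mathrm P_{\rm B}(G,\epsilon_n)+\varphi(z)\sum_{j\le R}c_jX_j(G).$$

We apply (10). Cut the two exchanged edges, and let $\Lambda$ be the first $R$ layers around the four ports. In either $G$ or $G'$, a cycle of length at most $2R$ through one of the two edges lies in $\Lambda$. We distinguish three cases.

If there is no collision, then $X_j(G)=X_j(G')$ for $j\le R$. By Lemma 5, this case contributes at most $C4^{-L}/n+o(1/n)$ to $\mathbb E[(\Phi(G)-\Phi(G'))^2]$.

Exactly one collision occurs with probability $O(1/n)$. With either wiring, $\Lambda$ then contains at most one cycle, of length at most $2R$. Condition on $\Lambda$ and excise it. Replacing $\epsilon_n$ by $\epsilon^*$ inside $\Lambda$ changes $\ell$ by $o(1)$. Lemmas 6 and 7 therefore give

$$\sqrt n\,\big(\mathrm P_{\rm B}(G,\epsilon_n)-\mathrm P_{\rm B}(G',\epsilon_n)\big)=-\varphi(z)\sum_{j\le R}c_j\big(X_j(G)-X_j(G')\big)+o(1)$$

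in conditional $L^2$. This case contributes $o(1/n)$.

Two or more collisions occur with probability $O(n^{-2})$. By (5), the conditional norm of $\Phi(G)-\Phi(G')$ is bounded. This case contributes $O(n^{-2})$.

Thus $\limsup_n\operatorname{Var}\Phi\le C'4^{-L}$. Since $\mathbb EX_j\to\lambda_j$, the theorem holds along $J=2hL$. It holds for general $J$ because $\lim_n\|\Xi_J-\Xi_{J'}\|_2^2=\sum_{J<j\le J'}c_j^2\lambda_j$ and this series converges. ∎

*Proof of Theorem 2.* By (4) and monotonicity, $\epsilon^*(n)=\epsilon^*+o(n^{-1/2})$. Theorem 1 with $\epsilon_n=\epsilon^*(n)$ gives

$$\sqrt n\,\big(\mathrm P_{\rm B}(G,\epsilon^*(n))-\tfrac12\big)=-\varphi(0)\,\Xi_J+\text{error},$$

where the error vanishes in $L^2$ as $n\to\infty$ and then $J\to\infty$. The limiting variances of the $\Xi_J$ are bounded. By (13), the slope of $\mathrm P_{\rm B}(G,\cdot)$ is $\sqrt n\,(\varphi(0)+o(1))$ in probability, throughout any interval of length $o(n^{-1/2})$ around $\epsilon^*(n)$. The mean value theorem gives the first assertion. The second follows from the Poisson limit of the $X_j$. ∎

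*Proof of Theorem 3.* The conditioning event has probability bounded away from zero. Theorem 1 and (13) therefore remain valid under it. For $J\ge\max\mathcal J$, the conditional mean of $\Xi_J$ tends to

$$-\sum_{j\in\mathcal J}c_j\lambda_j=-\frac12\sum_{j\in\mathcal J}(aj-b).$$

The preceding argument, applied to the conditional average of $\mathrm P_{\rm B}(G,\cdot)$, gives the stated threshold.

It remains to determine the signs. Clearly $b>0$. Put $t=(k-2)x/\bar x$. By (3), the inequality $2a>b$ is equivalent to

$$2(l-1)\,t>2l-3+\frac{l-2}{1-s}.\tag{14}$$

By (2), the average of $\bar x^{-i}$ over $0\le i\le k-2$ is $l-1$. Convexity in $i$ gives $l-1\le(1+1/s)/2$. Hence $(l-2)/(1-s)\le l-3/2$, and the right side of (14) is at most $3l-9/2$.

Expanding the same average in powers of $t$ gives

$$l-1=\sum_{i\ge0}\binom{k-2}{i}\frac{(t/(k-2))^i}{i+1}\le\frac{e^t-1}{t}.$$

The last function is increasing. It is below $2$ at $t=9/8$ and below $3$ at $t=3/2$. Thus $t>9/8$ if $l=3$, and $t>3/2$ if $l\ge4$. In both cases $2(l-1)t>3l-9/2$, which proves (14). ∎
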